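\documentclass[a4paper]{scrartcl}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\Pp}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof Of Recursive Feasibility In Dynamic Railway Traffic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the theorem of Vujanic and Hill on deadlock-free operation of a railway system under finite-horizon schedules that end with a free slot at every node. The original proof depends on a dispatching algorithm that carries the whole fleet from one such configuration to another. We give a proof without that algorithm. The theorem as worded follows by sending the trains to their terminals in an arbitrary order. Its stronger form, in which the next horizon is chosen without a feasibility test, follows from a one-paragraph maximality argument. That argument also allows one node to be full at the end of the horizon.
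\end{abstract}

\section{Introduction}

\begin{table}[!htbp]
\centering
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$n_i[k],\ e_i[k],\ \tau_i[k]$ & $k$-th node of train $i$, the edge after it, and the travel time on that edge\\
$L_n$ & Set of slots at node $n$\\
$p_i,\ f_i,\ F_i$ & Indices of the position, the horizon and the terminal of train $i$\\
$y_i[k],\ l_i[k]$ & Departure time and slot of train $i$ at $n_i[k]$\\
$\Pp(x,f)$ & Optimization model for state $x$ and horizon $f$\\
\hline
\end{tabular}
\caption{Notation.}
\end{table}

A train schedule that is feasible over a short horizon can leave trains in positions from which they cannot all reach their destinations. Vujanic and Hill~\cite[Theorem~1]{vh} showed how to prevent this. They require the horizon to be \emph{safe}, meaning that every node has a free slot once all trains have completed it. Feasibility of the shortened model then certifies the absence of a deadlock, and it carries over to the next planning step. This second property is called \emph{recursive feasibility}.

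Their proof starts from a transfer result between any safe state and any later one~\cite[Proposition~1 and Algorithm~1]{vh}. The transfer algorithm maintains a set of unprocessed trains, moves each over its entire journey, and selects the next according to where the last one stopped. A given schedule is completed to the terminals with this algorithm, shifted in time, cut back to the old horizon, and completed a second time to the new horizon.

After recalling the model in Section~\ref{sec:model}, we prove the theorem in Section~\ref{sec:rf} from two operations on schedules: appending one edge, and discarding the past. The theorem can be read in two ways, and we cover both. As worded, it concerns horizons returned by a particular search procedure, and we show that this version needs no transfer result and no rule for ordering the trains. The original proof also admits as the next horizon \emph{any} safe horizon that extends the present one. For this version we take a longest feasible horizon with at most one full node, and observe that it cannot stop short of the target. Section~\ref{sec:comp} records some consequences.

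\section{Literature Review}

The closest work is~\cite{vh}. The model, the notion of safety, the horizon search and the theorem come from there, and we know of no other proof of the theorem. We also keep one observation from the proof of the transfer result: a node that is full now, but not at the target, holds a train that still has to move. Proving recursive feasibility by keeping the tail of a plan and appending to it is standard in model predictive control~\cite{mayne}. Certifying a state by completing its processes one after another goes back to the banker's algorithm~\cite{dijkstra}.

Deciding whether items with fixed routes through finite buffers can all be delivered is NP-hard~\cite{arbib}. The work in~\cite{blazewicz} solves the case in which every buffer has at least two slots, and~\cite{doshi} treats this case for railways. The authors of~\cite{oriolo} give a sufficient condition that allows single slots and covers states with no full buffer. Like the proofs in~\cite{blazewicz,oriolo}, our maximality argument looks for a move that preserves an invariant. In those models, however, a delivered item disappears, whereas a train keeps its slot at the end of its horizon.

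The work in~\cite{croella} characterizes the places where trains can be held during a disruption. Spare capacity in the initial and final configurations is also used in data migration~\cite{hall}. None of the results mentioned in this section is assumed below.

\section{Railway System and Optimization Model}
\label{sec:model}

The network is a graph. Each node $n$ has a nonempty set $L_n$ of slots, and each edge is a single or a double track. A \emph{resource} is a slot, a single track, or one direction of a double track. Each train $i$ of a finite fleet has a fixed path of distinct nodes $n_i[0],\dots,n_i[F_i]$. The edge $e_i[k]$ from $n_i[k]$ to $n_i[k+1]$ takes time $\tau_i[k]>0$. As in~\cite{vh}, the terminals $n_i[F_i]$ have infinitely many slots. We do not renumber a path as the train advances.

In a \emph{state} $x$, train $i$ is either \emph{dwelling} in a given slot of a node $n_i[p_i]$, or \emph{running} towards $n_i[p_i]$ with remaining travel time $r_i\le\tau_i[p_i-1]$. We put $r_i=0$ for a dwelling train. A \emph{horizon} for $x$ is an integer vector $f$ with $p\le f\le F$, where vectors are compared componentwise.

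\subsection{Optimization Model Formulation}

The model $\Pp(x,f)$ measures time from the instant at which $x$ is sampled. Its variables are finite departure times $y_i[k]\ge0$ for $p_i\le k<f_i$, and slots $l_i[k]\in L_{n_i[k]}$ for $p_i\le k\le f_i$. We set $y_i[p_i-1]=0$ and $y_i[f_i]=\infty$.\footnote{Thus a train stays in the last slot of its horizon. This is implicit in the constraints of~\cite{vh}, and it is how the proof and Example~2 of that paper treat the end of a horizon.} Train $i$ \emph{reserves}
\begin{itemize}
\item the slot $l_i[k]$ from $y_i[k-1]$ to $y_i[k]$, for $p_i\le k\le f_i$;
\item its track on $e_i[k]$ from $y_i[k]$ to $y_i[k]+\tau_i[k]$, for $p_i\le k<f_i$, and also for $k=p_i-1$ if it is running.
\end{itemize}

\textbf{Sequentiality.} A train leaves a node only after reaching it:
\begin{equation}
y_i[p_i]\ge r_i,\qquad y_i[k+1]\ge y_i[k]+\tau_i[k]\quad(p_i\le k<f_i).
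\label{eq:seq}
\end{equation}

\textbf{Edge and node conflicts.} Of any two reservations of the same resource, one is chosen to be first, and it must end no later than the second starts.

\emph{Initial conditions.} For a dwelling train, $l_i[p_i]$ is the slot it occupies, and its reservation of that slot comes first. A running train comes first on the track it occupies.

These are the constraints of~\cite[Section~3.1]{vh}, where slots and precedences are encoded by binary variables and a sufficiently large constant $M$. The objective function plays no role here. Following~\cite{vh}, a state $x$ is \emph{deadlocked} if $\Pp(x,F)$ is infeasible.

\section{Receding Horizon Operation and Recursive Feasibility}
\label{sec:rf}

In closed loop, a solution of $\Pp(x,f)$ is followed for a time $\Delta t>0$, and a new model is built at the resulting state $x'$. The departures scheduled before $\Delta t$ have then taken place, so $p_i'$ is the least $k$ with $y_i[k]\ge\Delta t$. Train $i$ dwells in slot $l_i[p_i']$ if it has reached $n_i[p_i']$, and is running otherwise. Since $p'\le f$, the vector $f$ is also a horizon for $x'$.

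\begin{example}
\label{ex:deadlock}
Consider a single-track line $A,u,v,B$, where $u$ and $v$ have one slot each. Train $1$ dwells at $A$ and is bound for $B$, and train $2$ dwells at $B$ and is bound for $A$. The horizon $f=(1,1)$ is feasible and brings them to $u$ and $v$. From there, each can depart only when the other gives up its slot, so they would have to enter the track $uv$ together. The new state is deadlocked.
\end{example}

\subsection{Recursive Feasibility}

\begin{definition}[Safe horizon]
A node $n$ is \emph{full} under a horizon $h$ if at least $|L_n|$ trains $i$ have $n_i[h_i]=n$. A horizon is \emph{safe} if no node is full under it.
\end{definition}

\begin{definition}[Non-regressiveness]
A horizon $g$ is \emph{non-regressive} with respect to $f$ if $g\ge f$.
\end{definition}

If $\Pp(x,h)$ is feasible, then exactly $|L_n|$ trains end at a full node $n$, because two unending reservations cannot share a slot. We write $h+\mathbf{1}_i$ for $h$ with its $i$-th entry increased by one.

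\begin{proposition}[Appending and discarding]
\label{prop:ops}
Suppose that $\Pp(x,h)$ has a feasible solution.
\begin{enumerate}[i)]
\item If $h_i<F_i$ and $n_i[h_i+1]$ is not full under $h$, the solution extends to one of $\Pp(x,h+\mathbf{1}_i)$.
\item If following the solution for a time $\Delta t$ leads to $x'$, then $\Pp(x',h)$ is feasible.
\end{enumerate}
\end{proposition}

\begin{proof}
i) Some slot of $n_i[h_i+1]$ is not reserved forever. Assign it to train $i$, and take $y_i[h_i]$ larger than every finite start or end of a reservation. Then \eqref{eq:seq} holds, and the two new reservations start after all others on their resources have ended. The only old reservation that changes is shortened.

ii) Keep the values $y_i[k]$ and $l_i[k]$ for $k\ge p_i'$, and keep the precedences. (In real time, this postpones every outstanding departure by $\Delta t$.) Then \eqref{eq:seq} holds, since $r_i'$ is at most the old arrival time at $n_i[p_i']$. Each reservation comes from an old one that ended at $\Delta t$ or later, and its end has not increased. In a conflicting pair, the second reservation therefore had an old start of at least $\Delta t$. That start is an outstanding departure, so it is unchanged, and the initial conditions at $x'$ do not require this reservation to come first. Hence all constraints hold.
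\end{proof}

Algorithm~\ref{alg:search} restates the horizon search of~\cite[Algorithm~2]{vh}, with an arbitrary starting horizon and an explicit exit at $f=F$. Line~2 stops at the terminal at the latest, and the loop over the trains leaves $f$ safe. Since $f$ grows in every round, the search ends and returns a safe horizon.

\begin{algorithm}
\caption{Horizon Search At State $x$, Starting From Any Horizon $f$}
\label{alg:search}
\begin{algorithmic}[1]
\For{each train $i$ in turn}
\State increase $f_i$, if needed, until $i$ and the trains before it in this loop leave a slot of $n_i[f_i]$ free
\EndFor
\If{$\Pp(x,f)$ is feasible or $f=F$} \Return $f$
\EndIf
\State increase some $f_i<F_i$ by one and go to line 1
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Vujanic and Hill]
\label{thm:main}
Let $f$ be a safe horizon for the state $x$.
\begin{enumerate}[a)]
\item If $\Pp(x,f)$ is feasible, then $x$ is not deadlocked. The converse holds if $f$ is an output of Algorithm~\ref{alg:search} at $x$.
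\end{enumerate}
Let $x'$ result from following any feasible solution of $\Pp(x,f)$ for any time $\Delta t>0$. Then $\Pp(x',g)$ is feasible
\begin{enumerate}[a),start=2]
\item for every output $g$ of Algorithm~\ref{alg:search} at $x'$, and
\item for every safe horizon $g\ge f$, however it is obtained.
\end{enumerate}
\end{theorem}

Since $g$ is again safe, parts b) and c) apply anew at every later planning step, which is recursive feasibility. Parts a) and b) give \cite[Theorem~1]{vh} as worded. Part c) is the stronger form established by its proof.

\begin{proof}
a) Let $\Pp(x,f)$ be feasible. Take any train. No node ahead of it is full, so Proposition~\ref{prop:ops}\,i) extends its horizon, edge by edge, to its terminal. The terminal has infinite capacity, so the resulting horizon is safe. Repeating this for the other trains, in any order, shows that $\Pp(x,F)$ is feasible. Conversely, the search returns either a horizon that passed its feasibility test or $F$, and $\Pp(x,F)$ is feasible if $x$ is not deadlocked.

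b) By Proposition~\ref{prop:ops}\,ii), $\Pp(x',f)$ is feasible. By a), $x'$ is not deadlocked, and by the converse in a), $\Pp(x',g)$ is feasible.

c) Consider the horizons $h\le g$ for which $\Pp(x',h)$ is feasible and at most one node is full. By Proposition~\ref{prop:ops}\,ii), $f$ is one of them. Take one with $\sum_i h_i$ largest, and suppose that $h\ne g$. If some node is full under $h$, choose a train $i$ that ends there and has $h_i<g_i$; there is one, since that node is not full under $g$. Otherwise choose any $i$ with $h_i<g_i$. In both cases no node other than $n_i[h_i]$ is full, so $\Pp(x',h+\mathbf{1}_i)$ is feasible by Proposition~\ref{prop:ops}\,i). The step frees a slot of $n_i[h_i]$, so only $n_i[h_i+1]$ can be full under $h+\mathbf{1}_i$. This contradicts the choice of $h$. Hence $h=g$.
\end{proof}

Non-regressiveness cannot be dropped from part c); see~\cite[Example~2]{vh}.

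\section{Computational Consequences}
\label{sec:comp}

The step in the proof of part c) can be iterated from any horizon that is feasible and has at most one full node. Hence, if at most one node is full under $f$ and $g\ge f$ is safe, every solution of $\Pp(x,f)$ extends to a solution of $\Pp(x,g)$. This takes $\sum_i(g_i-f_i)$ steps, uses no solver, and changes no departure time, slot or precedence already chosen.

\textbf{Reuse of solutions.} Together with Proposition~\ref{prop:ops}\,ii), this is the extension property on which the warm starting, the anytime approach and the time-wise decomposition of~\cite[Sections~5.1--5.3]{vh} rely. With all trains dwelling and $f=p$, it recovers the transfer of a fleet from a safe state to the nodes of any later safe state.

\textbf{A weaker terminal condition.} Taking $g=F$ shows that a feasible horizon with one full node already certifies that $x$ is not deadlocked. By Proposition~\ref{prop:ops}\,ii), the same holds for every state reached along its solutions. Example~\ref{ex:deadlock} shows that this guarantee fails with two full nodes.

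\section{Conclusions}

This paper derived the deadlock characterization and the recursive feasibility theorem of~\cite{vh} from two elementary operations on schedules. When horizons are tested for feasibility, the order in which trains are moved is irrelevant. When they are not, it is enough to advance one train by one edge, taking it from the full node if there is one. Like the original, our proof assumes fixed paths, nominal travel times and terminals of infinite capacity. The last assumption is used only for the search and for parts a) and b) of Theorem~\ref{thm:main}.

\end{document}
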